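# On the Hierarchy of Network Rate Regions: Universality, Seeds, and the Limits of Combination Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The question of whether the rate regions of large multi-source networks can be derived from those of small seed networks is studied. A derivation may be any finite sequence of products, intersections, linear images and preimages, duals and closures. This includes the embedding and combination formulas of Li, Weber and Walsh. It is shown that no finite list of seeds suffices. There is an absolute constant $c$ such that, for every $m$, some index coding network with at most $2m+c$ sources has a rate region that cannot be derived from convex cones of dimension at most $m$. Likewise, the closed entropy region on $n+c$ variables cannot be derived from the one on $n$ variables. In the other direction, one index coding network with at most $N+c$ sources is shown to be a seed for all acyclic networks with at most $N$ sources and edges in total. These results are obtained from a universality theorem that is optimal up to an additive constant. The conic hull of any computably enumerable subset of $\mathbb Q^d$ is a linear image of a linear section of the rate region of one fixed network with at most $d+c$ sources and one edge. It is also such an image of the closed entropy region on at most $\log_2 d+c$ variables.

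## I. Introduction

The rate region of a network under network coding can be written in terms of the region of entropic vectors [2], but the expression can be evaluated only for very small networks. Li, Weber and Walsh [1] computed it for all 744,119 minimal networks with at most five sources and edges in total. To reach larger networks, they introduced embedding and combination operators, which turn known rate regions into new ones, and they applied these repeatedly to a list of solved seed networks. They closed by asking how much of the space of all problems such operators cover, and whether more powerful operators should be created. Behind both questions is a basic one: is there a finite set of networks whose rate regions generate all the others?

Polyhedral seeds cannot suffice, because entropy regions and rate regions need not be polyhedral [3], [4]. Later work shows that entropy and rank cones can fail to be semialgebraic [9], [10], and that several related recognition problems are undecidable [6]–[8]. Kinser [5] found new linear rank inequalities for each number of variables. These results do not exclude finitely many complicated seeds combined through auxiliary coordinates. In fact, Chen [11] recently proved that one seed can be extremely rich. For each $d$ there is an $N(d)$ such that every cone generated by a computably enumerable subset of $\mathbb Q^d$ is a linear image of the closed entropy region on $N(d)$ variables.

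We answer the question for all operators that act on regions by products, linear images, linear preimages and duals. This class is defined in §II, and it contains every rate region formula for the operators of [1]. No finite list of seeds is complete for this class. To derive all regions of size $N$, one needs seeds of size at least $N/2-O(1)$, even for index coding networks of bounded pathwidth. For entropy regions, a constant number of additional variables always produces a region that cannot be derived from the previous one. There is also a positive answer. A single seed of size $N+O(1)$ generates all rate regions of size at most $N$. So does the entropy region on $\log_2N+O(1)$ variables, and this number is optimal up to the additive constant.

The main work is a universality theorem with constant overhead. In §III we recall how word frequencies in a tiling of the plane can record the output of a program. In §IV we construct one fixed finite set of random variables, the *core*, whose entropy constraints force an invariant measure on these tilings. The difficulty is that finitely many constraints must make infinitely many partitions compatible with one another. We resolve it by taking two copies of the tiling, translating them separately, and conditioning away everything off their diagonal. In §V we read the frequencies out of the core. With $n$ extra random variables we read $2^n$ coordinates, and in a network each extra source reads one. The consequences for operators are drawn in §VI, and §VII lists further problems.

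Chen's theorem [11] is the closest earlier result. It needs no linear section, whereas ours does. Its construction, as written, uses more than $2^d$ variables, whereas ours uses $\log_2d+O(1)$. Together with [14], it would already show that the hierarchy of entropy regions is infinite, with gaps governed by $N(d)$. Our contribution is the optimal overhead, the resulting constant gap, and the theorems on rate regions.

Several of our tools are borrowed. The selection of a program by a tangent to a parabola is from [11]. Frames of Dowling type, and their analysis through the Ahlswede–Körner lemma, follow Kühne and Yashfe [7], [8]. Periodic tilings were used in network coding by C. T. Li [6]. The passage to index coding follows [17], [18]. The final obstruction is a theorem of Saunderson [14], which builds on work of Fawzi [12] and Averkov [13].

## II. Background: Network Model, Operators, and Entropy Regions

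All cones below are convex and contain the origin. We write $\operatorname{con}(\mathcal D)$ for the set of finite conic combinations of $\mathcal D$. A set is *computably enumerable* (c.e.) if some program lists its elements.

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $\bar\Gamma^*_n$ | closure of the set of entropy vectors of $n$ finite random variables |
| $\Gamma^q_{n,\infty}$ | conic hull of the rank vectors of $n$ subspaces over $\mathbb F_q$ |
| $\mathcal R_q,\ \mathcal R_c,\ \bar{\mathcal R}$ | linear inner bound, rate region, entropic outer bound (§II-A) |
| $a\le b,\ a\equiv b$ | $b$ determines $a$; each determines the other (§II-C) |
| $\mathcal A,\ \Omega$ | tile alphabet, set of tilings (§III) |
| $\lvert u\rvert_w$ | number of occurrences of the word $w$ in the word $u$ |
| $\mathcal C,\ c_0$ | the core and its number of variables (§IV) |

### A. Rate Regions

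We use the model of [1]. A $(K,L)$ network $\mathsf A$ is acyclic and has $K$ independent sources $Y_s$ and $L$ edge messages $U_e$. Each message is a function of prescribed sources and earlier messages. A sink $t$ sees a set $\mathrm{In}(t)$ of sources and messages and demands a set $\beta(t)$ of sources. The *size* of $\mathsf A$ is $N=K+L$. An index coding network has $L=1$.

The rate region $\mathcal R_c(\mathsf A)\subseteq\mathbb R^N$ is the closure of the set of source rates $\omega_s$ and edge rates $R_e$ achievable with vanishing error. Let $\mathcal H(\mathsf A)$ be the closed conic hull of the entropy vectors given by independent finite sources and arbitrary edge functions. Put $\delta(h)=\sum_t h(Y_{\beta(t)}\mid \mathrm{In}(t))$. By [1, Thm. 1], which extends [2],

$$\mathcal R_c(\mathsf A)=\{(\omega,R):\ \exists h\in\mathcal H(\mathsf A),\ \omega_s=h(Y_s),\ R_e\ge h(U_e),\ \delta(h)=0\}.\tag{1}$$

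In (1), one may replace $\mathcal H(\mathsf A)$ by the vectors of $\Gamma^q_{N,\infty}$, or of $\bar\Gamma^*_N$, that obey source independence and the edge dependencies. This gives the bounds

$$\mathcal R_q(\mathsf A)\subseteq\mathcal R_c(\mathsf A)\subseteq\bar{\mathcal R}(\mathsf A).$$

### B. Operators on Regions

**Definition 1.** A cone is *derivable* from a family of seed cones if it can be obtained from the seeds and the half-line $\mathbb R_+$ by finitely many Cartesian products, linear images, linear preimages and duals. Seeds may be reused, the linear maps are arbitrary, and intermediate cones may have any dimension.

Every polyhedral cone is derivable, being a preimage of an orthant. An intersection is a preimage of a product, a Minkowski sum is an image of a product, and a closure is a double dual. The formulas for minimality reduction, embedding and combination in [1, Thms. 2–9] amount to products, intersections with polyhedral cones, linear substitutions and projections. They are therefore covered by Definition 1.

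**Lemma 1.** Let $\mathcal K$ be a closed cone derivable from cones in $\mathbb R^m$, where $m\ge1$. Then
$$\mathcal K=\pi\big(\mathcal L\cap(\mathcal K_1\times\dots\times\mathcal K_r)\big)\tag{2}$$
for a linear map $\pi$, a subspace $\mathcal L$, and closed cones $\mathcal K_i$ of dimension at most $m$.

*Proof:* Consider all cones of the form (2) whose factors lie in spaces of dimension at most $m$ but need not be closed. Products and images preserve this form. So do preimages, after adding factors equal to $\mathbb R$.

For duals, replace each $\mathcal K_i$ by the projection of $\mathcal L\cap\prod_j\mathcal K_j$ to the $i$th factor. The intersection is unchanged, and its relative interior points now lie in the relative interior of the product [19, Thm. 6.6]. By [19, Cor. 16.4.2], the dual of (2) is the preimage of $\mathcal L^\perp+\prod_i\mathcal K_i^*$ under the adjoint of $\pi$. This has the form (2) with closed factors. Finally, a closed cone equals its double dual. ∎

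### C. Almost Entropic Polymatroids

A vector $h\in\bar\Gamma_n^*$ is called *almost entropic*. We use the usual notation for conditional entropy and mutual information of finite tuples of its variables. We write $a\le b$ if $h(a\mid b)=0$, and $a\equiv b$ if $a\le b$ and $b\le a$. Tuples are *independent* if their joint entropy is the sum of their entropies.

We use the Ahlswede–Körner lemma in the following form [15], [16]. Let $x,y,z$ be finite random variables, and let $x^M,y^M$ denote $M$ i.i.d. copies. There is a function $w$ of $(x^M,y^M)$ such that
$$H(t^M\mid w)=MH(t\mid z)+o(M)\qquad\text{for } t=x,\ y,\ (x,y).$$
The next lemma is a known consequence (see [8], [15]).

**Lemma 2.** Let $h$ be almost entropic, and suppose $I(x;y\mid z)=I(x;z\mid y)=I(y;z\mid x)=0$. Then $h$ has an almost entropic extension by a variable $w$ with $w\le x$, $w\le y$, $w\le z$ and $h(w)=I(x;y)$.

*Proof:* Apply the Ahlswede–Körner lemma to entropy vectors approaching $h$, taking $M$ copies of all variables. Divide by $M$ and pass to a convergent subsequence. The limit is an almost entropic extension with
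$$h(w)=I(x,y;z),\qquad I(x;w)=I(x;z),\qquad I(y;w)=I(y;z).$$
By hypothesis, all three quantities equal $I(x;y)$. Hence $w\le x$ and $w\le y$. Also $h(w\mid z)\le h(w\mid x)+h(w\mid y)+I(x;y\mid z)=0$. ∎

Apply Lemma 2 countably many times, so that every eligible triple of tuples is eventually treated. The result is a polymatroid on a countable set in which the required $w$ always exists. We call it a *saturation* of $h$. Beyond this, we use only Shannon inequalities.

## III. Recording Computations in Tilings

Fix a standard numbering $\mathcal W_0,\mathcal W_1,\dots$ of the c.e. sets of words over $\{\mathtt 0,\mathtt 1,\mathtt s\}$. Over $\Sigma=\{\mathtt 0,\mathtt 1,\mathtt s,\mathtt a,\mathtt b,\mathtt c\}$, define the c.e. language
$$\Lambda=\{\mathtt a\,\mathtt b^{k}\,\mathtt c^{k^2}v:\ k\ge0,\ v\in\mathcal W_k\}.$$

For a finite alphabet $\mathcal A$, a *pattern* is a map $\xi:B\to\mathcal A$ on a finite set $B\subset\mathbb Z^2$. Its cylinder in $\mathcal A^{\mathbb Z^2}$ is denoted $[\xi]$. A word is regarded as a horizontal pattern starting at the origin. Given a list of forbidden patterns, a *tiling* is a configuration containing no translate of any of them. The next lemma uses the standard simulation of Turing machines by tilings [20].

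**Lemma 3.** There are a finite alphabet $\mathcal A\supseteq\Sigma$ and a list of forbidden patterns on $\{-1,0,1\}^2$ whose set $\Omega$ of tilings has the following properties.

1. For every finite translation-invariant measure $\mu$ on $\Omega$, there are weights $\lambda_u\ge0$ such that $\mu[w]=\sum_{u\in\Lambda}\lambda_u|u|_w$ for all nonempty words $w$ over $\Sigma$.
2. For every $u\in\Lambda$, there is a doubly periodic tiling in which each such $w$ occurs exactly $|u|_w$ times per period.

*Proof:* Choose a deterministic Turing machine whose tape begins with a wall $\vdash$, followed by the input $u$ and blanks $\square$. Its head starts on the wall. It never changes the wall or moves left from it, and it never writes $\vdash$ or $\square$ elsewhere. It writes a special symbol $\star$ only if $u\in\Lambda$. In that case it eventually replaces every nonblank symbol except the wall by $\star$, and then idles.

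A letter of $\mathcal A$ consists of a tape symbol, an optional head with its state, and a tag, *initial* or *ordinary*. We identify $\Sigma$ with the corresponding initial letters without a head. The following rules can be checked in $3\times3$ windows.

- **(T1)** The tag is constant along each row.
- **(T2)** In an initial row, each wall carries a head in the start state, and there are no other heads. Adjacent tape symbols have one of the forms $\vdash\!\sigma$, $\sigma\sigma'$, $\sigma\square$, $\square\square$, $\square\!\vdash$, with $\sigma,\sigma'\in\Sigma$.
- **(T3)** An ordinary row results from the row below it by one step of every head. Heads may not collide, and no head may step to the right onto a wall.
- **(T4)** Directly below an initial row, every tape symbol is $\vdash$, $\square$ or $\star$.

For part 1, Poincaré recurrence gives two facts about $\mu$-almost every tiling. Every initial row has another initial row above it, and every wall in an initial row has another wall to its right.

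Consider a letter of $\Sigma$ in such a tiling. By (T3) and (T4), some head writes $\star$ in its column before the next initial row. This head started on the nearest wall to the left of the letter. By (T2), the initial row reads $u\square^j$ between that wall and the next, with $u\in\Sigma^+$ and $j\ge1$. No other head enters this segment. The machine has therefore written $\star$ on input $u$, so $u\in\Lambda$.

Thus almost every occurrence of $w$ lies in a unique initial block $\vdash u\,\square$ with $u\in\Lambda$. Let $\lambda_u$ be the measure of the cylinder of that block. Invariance gives the formula.

For part 2, take $j$ larger than the running time on $u$ and repeat $\vdash u\,\square^j$ horizontally. Stack the rows of the computation until the machine idles, and repeat the result vertically. ∎

The alphabet $\mathcal A$ and the forbidden patterns are fixed from now on.

## IV. A Fixed Core of Random Variables

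### A. Definition of the Core

Let $\mathcal G=\{-1,0,1\}^4\subset\mathbb Z^2\times\mathbb Z^2$, and let $e_1,e_2$ be the unit vectors of $\mathbb Z^2$. Introduce symbols $P_{\alpha\beta}$ and $O_\alpha$ for $\alpha,\beta\in\mathcal A$, and form the tuples of symbols
$$F_\alpha=(P_{\alpha\beta})_\beta,\qquad G_\beta=(P_{\alpha\beta})_\alpha,\qquad O=(O_\alpha)_\alpha,\qquad \bar F_\alpha=(F_\beta)_{\beta\ne\alpha}.$$

The *core* $\mathcal C$ consists of the following variables, where $i,j\in\{1,2,3\}$ and $g\in\mathcal G$:

- the variables $X_1,X_2,X_3$;
- a variable $Z^g_{ij}$ for $i\ne j$, where $Z^{-g}_{ji}$ is another name for $Z^g_{ij}$;
- a variable $Q[i,g]$ for each symbol $Q$ among the $P_{\alpha\beta}$ and $O_\alpha$.

Put $c_0=|\mathcal C|$. The bracket notation extends to tuples of symbols, and we omit the bracket $[1,0]$.

Three variables form a *line* if they are pairwise independent and any two determine the third. They then have equal entropies. A tuple $b$ is a *transfer* of $a$ along $Z^g_{ij}$ if
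$$a\le X_i,\qquad b\le X_j,\qquad (a,Z_{ij}^g)\equiv(b,Z^g_{ij}).$$

**Definition 2.** A *solution* is an almost entropic polymatroid on a set containing $\mathcal C$ that obeys the following constraints.

*Frame:*

- **(C1)** $X_1,X_2,X_3$ are independent.
- **(C2)** Each $\{X_i,X_j,Z^g_{ij}\}$ is a line. So is each $\{Z^g_{ij},Z^{g'}_{jk},Z^{g+g'}_{ik}\}$ with $i,j,k$ distinct and $g,g',g+g'\in\mathcal G$.
- **(C3)** $Q[j,g]$ is a transfer of $Q[i,0]$ along $Z^g_{ij}$, for all $Q$, $g$ and $i\ne j$.

*Two partitions and their diagonal:*

- **(C4)** The $F_\alpha$ are independent, and $(F_\alpha)_\alpha\equiv X_1$.
- **(C5)** For $e\in\{e_1,e_2\}$ and all $\alpha$, we have $F_\alpha[1,(0,e)]\equiv F_\alpha$, $\ G_\alpha[1,(e,0)]\equiv G_\alpha$ and $O[1,(e,e)]\equiv O$.
- **(C6)** For all $\alpha$, we have $O_\alpha\le F_\alpha$ and $(O,F_\alpha)\equiv(O,G_\alpha)$.

*Tiling rules:*

- **(C7)** For each forbidden pattern $\xi$, the tuple $O$ and the tuples $\bar F_{\xi_p}[1,(p,p)]$, $p\in\{-1,0,1\}^2$, together determine $X_1$.

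These are finitely many homogeneous linear equations with integer coefficients in the joint entropies of $\mathcal C$. We also define the linear forms
$$\rho=h(X_1),\qquad m_\alpha=h(X_1\mid O,\bar F_\alpha).$$
By (C2), every $X_i$ and $Z_{ij}^g$ has entropy $\rho$.

### B. Linear Solutions from Periodic Tilings

Let $x$ be a doubly periodic tiling, viewed on its period torus $\mathbb T$. Take $X_1,X_2,X_3$ independent and uniform in $\mathbb F_q^{\mathbb T\times\mathbb T}$, and measure entropy in units of $\log q$. Define
$$Z^g_{ij}(t)=X_j(t)-X_i(t+g),\qquad t\in\mathbb T\times\mathbb T.$$
The vectors $Z^g_{ij}$ and $Z^{-g}_{ji}$ differ only by a sign and a shift of coordinates, so they can be identified. Condition (C1) holds, and (C2) follows from
$$Z^{g'}_{jk}(t)+Z^g_{ij}(t+g')=Z_{ik}^{g+g'}(t).$$
For any $E\subseteq\mathbb T\times\mathbb T$, the restriction $X_j|_{E-g}$ is a transfer of $X_i|_E$ along $Z^g_{ij}$.

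Associate with the symbols the sets
$$\hat P_{\alpha\beta}=\{(r,r'):x_r=\alpha,\ x_{r'}=\beta\},\qquad \hat O_\alpha=\{(r,r'):x_r=\alpha,\ r\ne r'\},$$
and put $Q[i,g]=X_i|_{\hat Q-g}$. Then (C3) holds. The tuple $F_\alpha$ reveals the coordinates with $x_r=\alpha$, the tuple $G_\alpha$ those with $x_{r'}=\alpha$, and $O$ those off the diagonal. This gives (C4)–(C6).

For a pattern $\xi$ on $B$, let
$$E_\xi=\{(r,r):\ x_{r+p}=\xi_p\text{ for all }p\in B\}.$$
The coordinates left unrevealed in (C7) form the set $E_\xi$, which is empty when $\xi$ is forbidden. We thus have a solution, called the *linear solution* of $x$. In it, $m_\alpha=|E_\alpha|$.

### C. Translations in an Arbitrary Solution

We now show that every solution has much of this structure. Fix a solution and work in a saturation of it. Since $Z^g_{ij}$ is independent of $X_j$,
$$h(a\mid b,Z^g_{ij})=h(a\mid b)\qquad\text{whenever } a,b\le X_j.\tag{3}$$
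The same holds with $X_i$ in place of $X_j$. It follows that a transfer is unique up to $\equiv$ and preserves entropy. If $b,b'$ are transfers of $a,a'$ along the same variable, then $(b,b')$ is a transfer of $(a,a')$.

**Lemma 4.** Let $i,j,k$ be distinct and let $g,g',g+g'\in\mathcal G$. Suppose $b$ is a transfer of $a$ along $Z^{g+g'}_{ik}$. Then $a$ has a transfer $w$ along $Z^g_{ij}$, and $b$ is a transfer of $w$ along $Z^{g'}_{jk}$.

*Proof:* Put $\eta=h(a)=h(b)$ and
$$x=X_j,\qquad y=(a,Z^g_{ij}),\qquad z=(b,Z^{g'}_{jk}).$$
Conditions (C1) and (C2) give
$$h(x)=\rho,\quad h(y)=h(z)=\rho+\eta,\quad h(x,y)=h(x,z)=2\rho,\quad h(x,y,z)=3\rho.$$
The variables $X_i,Z^g_{ij},Z^{g'}_{jk}$ determine $X_1,X_2,X_3$, so they are independent. The last two determine $Z_{ik}^{g+g'}$, which together with $a$ determines $b$. Hence $h(y,z)=2\rho+\eta$.

These values give $I(x;y\mid z)=I(x;z\mid y)=I(y;z\mid x)=0$ and $I(x;y)=\eta$. Saturation provides $w\le x,y,z$ with $h(w)=\eta$. Now $(w,Z^g_{ij})\le y$, and both sides have entropy $\rho+\eta$, so they are equivalent. In the same way $(w,Z^{g'}_{jk})\equiv z$. ∎

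Let $\mathcal P_i$ be the set of tuples $a\le X_i$ that have a transfer along some $Z^g_{ij}$, taken up to $\equiv$.

**Lemma 5.** Transfers along the $Z^0_{ij}$ identify $\mathcal P_1,\mathcal P_2,\mathcal P_3$ with one set $\mathcal P$, which is closed under forming tuples. There is an action $\tau$ of $\mathbb Z^4$ on $\mathcal P$ that preserves tuples and entropies and fixes $X_1$. For $g\in\mathcal G$, the map $\tau^g$ is transfer along any $Z^g_{ij}$.

*Proof:* Suppose $a$ has a transfer along some $Z^{g'}_{ik}$, and let $j$ be the third index. Lemma 4 with $g=0$ gives a transfer along $Z^0_{ij}$. Next apply the lemma with $j,k$ exchanged and the two superscripts summing to zero. This gives a transfer along every $Z^g_{ik}$, including $Z^0_{ik}$. One more application gives a transfer along every $Z^g_{ij}$.

Hence $\mathcal P_i$ is closed under forming tuples. Transfer defines bijections $\tau^g_{ij}:\mathcal P_i\to\mathcal P_j$, with inverses $\tau_{ji}^{-g}$, that preserve tuples and entropies. Lemma 4 shows that
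$$\tau^{g'}_{jk}\,\tau^g_{ij}=\tau^{g+g'}_{ik}\qquad(g,g',g+g'\in\mathcal G).\tag{4}$$

With $g=g'=0$, this says that the identifications are consistent. After they are made, the cases $g'=0$ and $g=0$ give $\tau^g_{ij}=\tau^g_{ik}$ and $\tau^{g'}_{jk}=\tau^{g'}_{ik}$. So $\tau^g_{ij}$ does not depend on $(i,j)$. By (4), the maps for the four unit vectors commute, and their products give the maps for all $g\in\mathcal G$. They generate the required action. It fixes $X_1$ because $X_j$ is a transfer of $X_i$ along every $Z^g_{ij}$. ∎

By (C3), the core variable $Q[i,g]$ represents $\tau^gQ$.

### D. The Invariant Measure

For $p\in\mathbb Z^2$, write $F_\alpha(p)=\tau^{(p,p)}F_\alpha$, and define $G_\alpha(p)$ and $\bar F_\alpha(p)$ likewise.

**Lemma 6.** There is a finite translation-invariant measure $\mu$ on $\Omega$ such that, for every pattern $\xi$ on a finite set $B$,
$$\mu[\xi]=h\big(X_1\ \big|\ O,\ (\bar F_{\xi_p}(p))_{p\in B}\big).\tag{5}$$

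*Proof:* The numbers in (5) are nonnegative. We check that they are consistent. By (C5), for all $p,p'\in\mathbb Z^2$,
$$\tau^{(p,p')}F_\alpha=F_\alpha(p),\qquad \tau^{(p,p')}G_\beta=G_\beta(p'),\qquad\tau^{(p,p)}O=O.\tag{6}$$

Fix $p\notin B$. Say that a tuple *splits* if it is equivalent to a tuple $(W_\alpha)_\alpha$ with $W_\alpha\le F_\alpha(p)$ for each $\alpha$. A tuple made of splitting tuples also splits.

By (6) and (C6), $O$ splits, with parts $\tau^{(p,p)}O_\alpha$. By (6), every $G_\beta(p')$ splits, with parts $\tau^{(p,p')}P_{\alpha\beta}$. Translating (C6) gives $(O,F_\beta(p'))\equiv(O,G_\beta(p'))$. Therefore the entire conditioning tuple $W$ in (5) splits.

By (C4), the $F_\alpha(p)$ are independent and jointly equivalent to $X_1$. Consequently
$$h(X_1\mid W)=\sum_\alpha\big(h(F_\alpha(p))-h(W_\alpha)\big)=\sum_\alpha h\big(X_1\mid W,\bar F_\alpha(p)\big).$$
So the value of a pattern is the sum of the values of its extensions to $p$.

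Kolmogorov's extension theorem now gives a measure $\mu$ on $\mathcal A^{\mathbb Z^2}$ of total mass $h(X_1\mid O)$. It is invariant because each $\tau^{(p,p)}$ fixes $X_1$ and $O$. By (C7), it is concentrated on $\Omega$. ∎

### E. Selecting a Program

To select the language $\mathcal W_k$, we add one more linear equation:

- **(C8)** $\ k^2m_{\mathtt a}-2k\,m_{\mathtt b}+m_{\mathtt c}=0$.

**Lemma 7.** Let $w$ range over the nonempty words over $\{\mathtt 0,\mathtt 1,\mathtt s\}$.

1. If a solution obeys (C8), there are $\lambda_v\ge0$ with $\mu[w]=\sum_{v\in\mathcal W_k}\lambda_v|v|_w$ for all $w$.
2. For each $v\in\mathcal W_k$ and each $\mathbb F_q$, some linear solution obeys (C8) and has $|E_w|=|v|_w$ for all $w$.

*Proof:* By (5), $m_\alpha=\mu[\alpha]$. Let $k(u)$ be the number of letters $\mathtt b$ in $u\in\Lambda$. By Lemma 3, the left side of (C8) equals $\sum_u\lambda_u(k-k(u))^2$. All series converge because $\mu$ is finite. So (C8) forces $\lambda_u=0$ unless $k(u)=k$, which proves part 1. For part 2, use the periodic tiling that Lemma 3 gives for $\mathtt a\mathtt b^k\mathtt c^{k^2}v$. ∎

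## V. Universal Entropy Regions and Rate Regions

In this section we attach a chain of variables $V_1,V_2,\dots$ to the core in order to read $\mu$. Let $i(j)=1$ for even $j$ and $i(j)=2$ for odd $j$. Put
$$Z_j=Z^{(e_1,e_1)}_{i(j-1),\,i(j)},\qquad\theta=\tau^{(e_1,e_1)}.$$
Transfer along $Z_j$ is the map $\theta$, which moves patterns one step to the right.

Two elementary facts will be used in both constructions.

**(F1)** If $\mathcal D\subseteq\mathbb Q^d$ is c.e., then $\operatorname{con}(\mathcal D)$ is a rational linear image of $\operatorname{con}(\mathcal D')$ for some c.e. set $\mathcal D'\subseteq\mathbb Z_{\ge0}^{d+1}$. Indeed, clear the denominators of each vector and write the result as $(y_1-y_{d+1},\dots,y_d-y_{d+1})$ with $y\geq 0$.

**(F2)** A convergent sum $z=\sum_l\lambda_ly_l$ in a finite-dimensional space, with all $\lambda_l>0$, lies in $\mathcal K=\operatorname{con}\{y_l\}$. Indeed, $z$ lies in the closure of $\mathcal K$. Any functional that is nonnegative and not identically zero on $\mathcal K$ is positive at $z$. So $z$ lies in the relative interior of $\mathcal K$.

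### A. Entropy Regions

**Theorem 1.** Let $d\le2^n-1$, and let $\mathcal D\subseteq\mathbb Q^d$ be c.e. There are a rational subspace $\mathcal L$ and a rational linear map $\pi$ such that
$$\pi(\Gamma\cap\mathcal L)=\operatorname{con}(\mathcal D)$$
whenever $\Gamma^q_{n+c_0,\infty}\subseteq\Gamma\subseteq\bar\Gamma^*_{n+c_0}$ for some prime power $q$.

*Proof:* By (F1), we may assume that $\mathcal D$ consists of nonnegative integer vectors $y$ with coordinates indexed by $w\in\{\mathtt 0,\mathtt 1\}^n$. Let $v(y)$ be the word made of $y_w$ copies of the block $\mathtt sw$ for each $w$, in lexicographic order. Choose $k$ with $\mathcal W_k=\{v(y):y\in\mathcal D\}$.

The variables are $\mathcal C$ and $V_1,\dots,V_n$. Write $V_0$ for the core tuple $\bar F_{\mathtt 1}$. Define $\mathcal L$ by (C1)–(C8) and by requiring $V_j$ to be a transfer of $V_{j-1}$ along $Z_j$ for $1\le j\le n$. For $S\subseteq\{1,\dots,n\}$, set
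$$\ell_S(h)=h\big(X_1\ \big|\ O,\ \bar F_{\mathtt s},\ Z^0_{12},\ (V_j)_{j\in S}\big).$$
Define $\pi$ by the invertible triangular system
$$\ell_S(h)=\sum_{w:\ w_j=\mathtt 1\text{ for all }j\in S}\pi_w(h).$$

Let $h\in\bar\Gamma^*_{n+c_0}\cap\mathcal L$, and pass to a saturation. Then $V_j$ represents $\bar F_{\mathtt 1}(je_1)$. Given $Z^0_{12}$, we may replace each $V_j$ by its representative in $\mathcal P_1$, and then drop $Z^0_{12}$ by (3). By (5), $\ell_S(h)$ is the measure of the event that $\mathtt s$ stands at the origin and $\mathtt 1$ stands at $je_1$ for every $j\in S$.

Lemma 7 gives $\mu[\mathtt sw]=\sum_y\lambda_{v(y)}\,y_w$ and $\mu[\mathtt s]=\sum_w\mu[\mathtt sw]$. Hence $\pi_w(h)=\mu[\mathtt sw]$. By (F2), $\pi(h)\in\operatorname{con}(\mathcal D)$.

Conversely, let $y\in\mathcal D$ and take the linear solution for $v(y)$ from Lemma 7. Let $V_j$ be the restriction of $X_{i(j)}$ to $\{(r,r'):x_{r+je_1}\ne\mathtt 1\}$. The resulting rank vector $h$ lies in $\mathcal L$, and $\ell_S(h)$ counts the occurrences per period of the event above. So $\pi(h)=y$. Conic combinations of these rank vectors give all of $\operatorname{con}(\mathcal D)$. ∎

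### B. Index Coding Networks

Let $\mathcal V$ be a finite set of variables with a list of dependencies $v\le S$, where $S\subseteq\mathcal V$ and $v\notin S$. A dependency with a tuple on the left stands for one dependency per member of the tuple.

The *network of the list* has a source $Y_v$ for each $v\in\mathcal V$ and one edge $U$, of rate $R$, computed from all sources. For each dependency $v\le S$, it has a sink that sees $U$ and $Y_S$ and demands $Y_v$. Write $\omega(v)$ for the rate of $Y_v$, and put $\sigma=\sum_v\omega(v)-R$.

**Lemma 8.** The network of a list has the following properties.

1. If $(\omega,R)\in\bar{\mathcal R}$, some almost entropic $f$ on $\mathcal V$ obeys the dependencies and has $f(v)\le\omega(v)$ for all $v$ and $f(\mathcal V)\ge\sigma$.
2. If an $\mathbb F_q$-linear rank vector $f$ obeys the dependencies, then the point with $\omega(v)=f(v)$ and $\sigma=f(\mathcal V)$ lies in $\mathcal R_q$.

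*Proof:* For part 1, take $h$ witnessing the rate point and set $f(S)=h(Y_S\mid U)$. A vector of conditional entropies is an average of entropy vectors, so $f$ is almost entropic. The sinks give the dependencies. Also $f(v)\le h(Y_v)=\omega(v)$, and $f(\mathcal V)=\sum_v\omega(v)-h(U)\ge\sigma$.

For part 2, realize $f$ by linear functions of a uniform vector. Let $M_v$ be the range of the function for $v$, and let $M\subseteq\bigoplus_vM_v$ be their joint range. Take independent uniform sources $Y_v\in M_v$, and let $U$ be the class of $(Y_v)_v$ modulo $M$. Two source vectors with the same $U$ and $Y_S$ differ by an element of $M$ that vanishes on $S$. If $v\le S$, that element also vanishes at $v$. So every sink decodes, and the rates are as stated. ∎

**Definition 3.** The network $\mathsf A_d$ is the network of the following list. Its variables are $\mathcal C$, two variables $J_S,J'_S$ for each nonempty $S\subseteq\mathcal C$, and $V_1,\dots,V_{d+1}$. Writing $V_0$ for the core tuple $(O,\bar F_{\mathtt s})$, its dependencies are:

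- **(D1)** For each $S$, we have $J_S\equiv S$, and $(J_S,J'_S)$ determines every other variable.
- **(D2)** For $1\le j\le d+1$, we have $V_j\le X_{i(j)}$, $\ V_{j-1}\le(V_j,Z_j)$ and $\bar F_{\mathtt 1}[i(j),0]\le V_j$.

Thus $\mathsf A_d$ is a $(d+c_1,1)$ network, where $c_1=c_0+2^{c_0+1}-1$ is an absolute constant.

**Theorem 2.** For every c.e. set $\mathcal D\subseteq\mathbb Q^d$, there are a rational subspace $\mathcal L$ and a rational linear map $\pi$ such that
$$\pi(\mathcal R\cap\mathcal L)=\operatorname{con}(\mathcal D)$$
whenever $\mathcal R_q(\mathsf A_d)\subseteq\mathcal R\subseteq\bar{\mathcal R}(\mathsf A_d)$ for some prime power $q$. In particular, this holds for $\mathcal R=\mathcal R_c(\mathsf A_d)$.

*Proof:* By (F1), we may assume that $\mathcal D\subseteq\mathbb Z_{\ge0}^{d+1}$. Let $v(y)$ consist of $y_j$ copies of the block $\mathtt 1^j\mathtt s$, for $j=1,\dots,d+1$. Then
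$$|v(y)|_{\mathtt 1^j\mathtt s}=\sum_{l\ge j}y_l,\qquad |v(y)|_{\mathtt 1}=\sum_{j=1}^{d+1}|v(y)|_{\mathtt 1^j\mathtt s}.\tag{7}$$
Choose $k$ with $\mathcal W_k=\{v(y):y\in\mathcal D\}$.

Regard every linear form in the entropies of the core as a linear form in the rates, by replacing $h(S)$ with $\omega(J_S)$. With this convention, put $z_j=\rho-\omega(V_j)$ for $1\le j\le d+1$, and $z_{d+2}=0$. Define $\mathcal L$ by (C1)–(C8) and the equations
$$\omega(J_S)+\omega(J'_S)=\sigma\quad\text{for all }S,\qquad\qquad\sum_{j=1}^{d+1}z_j=m_{\mathtt 1}.\tag{8}$$
Define $\pi_j=z_j-z_{j+1}$.

Take a point of $\bar{\mathcal R}(\mathsf A_d)\cap\mathcal L$, and let $f$ be given by Lemma 8. By (D1) and (8),
$$\sigma\le f(\mathcal V)\le f(J_S)+f(J'_S)\le\omega(J_S)+\omega(J'_S)=\sigma.$$
Hence $f(S)=f(J_S)=\omega(J_S)$ for every nonempty $S\subseteq\mathcal C$. So $f$ is a solution obeying (C8). Pass to a saturation and let $\mu$ be its measure.

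Define $W_0=V_0$ and $W_j=(\bar F_{\mathtt 1},\theta W_{j-1})$, represented in $\mathcal P_{i(j)}$. By (5), $f(W_j)=\rho-\mu[\mathtt 1^j\mathtt s]$. We claim that $W_j\le V_j$. If this holds for $j-1$, then (D2) gives
$$\theta W_{j-1}\le(W_{j-1},Z_j)\le(V_{j-1},Z_j)\le(V_j,Z_j).$$
Both $\theta W_{j-1}$ and $V_j$ are determined by $X_{i(j)}$, so (3) gives $\theta W_{j-1}\le V_j$. The last dependency in (D2) completes the induction.

It follows that $\omega(V_j)\ge f(W_j)$, that is, $z_j\le\mu[\mathtt 1^j\mathtt s]$. By Lemma 7 and (7), these upper bounds sum to $\mu[\mathtt 1]=m_{\mathtt 1}$. Equation (8) therefore makes all of them equalities. Using (7) again, the image of our point under $\pi$ is $\sum_y\lambda_{v(y)}\,y$. It lies in $\operatorname{con}(\mathcal D)$ by (F2).

Conversely, let $y\in\mathcal D$ and take the linear solution for $v(y)$. Let $V_j$ be the restriction of $X_{i(j)}$ to the complement of $E_{\mathtt 1^j\mathtt s}$. Then (D2) holds, because
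$$E_{\mathtt 1^j\mathtt s}=E_{\mathtt 1}\cap\big(E_{\mathtt 1^{j-1}\mathtt s}-(e_1,e_1)\big).$$
Let $J_S$ be the tuple $S$. Let $J'_S$ be a linear function of $(X_1,X_2,X_3)$ that is independent of $J_S$ and, together with it, determines $(X_1,X_2,X_3)$. Then (D1) holds.

Lemma 8 gives a point of $\mathcal R_q(\mathsf A_d)$ with $\sigma=3\rho$ and $z_j=|v(y)|_{\mathtt 1^j\mathtt s}$. By (7), this point lies in $\mathcal L$ and maps to $y$. Conic combinations complete the proof. ∎

**Remark 1.** Both theorems are optimal up to the additive constants. Sections and linear images do not increase dimension. A cone of dimension $d$ therefore requires at least $\log_2(d+1)$ random variables, or a network of size at least $d$.

## VI. Results on Operators and Seeds

### A. No Finite List of Seeds Is Complete

We use the following case of Saunderson's theorem [14, Thm. 1.4 and §2.2.3]. Let $\mathcal K$ be a closed, pointed, full-dimensional cone, and let $\mathcal E$ be an infinite set of its extreme rays. Suppose that for any $m$ rays of $\mathcal E$, some linear functional is nonnegative on $\mathcal K$, zero on these rays, and positive on the other rays of $\mathcal E$. Then $\mathcal K$ has no representation (2) with closed factors of dimension at most $m$.

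**Theorem 3.** Let $m,n\ge1$, and let $q$ be a prime power.

1. If $d\ge2m+1$, no cone between $\mathcal R_q(\mathsf A_d)$ and $\bar{\mathcal R}(\mathsf A_d)$ is derivable from cones in $\mathbb R^m$. In particular, $\mathcal R_c(\mathsf A_d)$ is not derivable from the rate regions of networks of size at most $m$.
2. No cone between $\Gamma^q_{n+c_0+1,\infty}$ and $\bar\Gamma^*_{n+c_0+1}$ is derivable from cones in $\mathbb R^{2^n-1}$. In particular, $\bar\Gamma^*_{n+c_0+1}$ is not derivable from $\bar\Gamma^*_n$.

*Proof:* Consider the c.e. set
$$\mathcal D=\{(1,t,t^2,\dots,t^{2m}):t=1,2,\dots\}\cup\{(0,\dots,0,1)\},$$
and let $\mathcal K=\operatorname{con}(\mathcal D)$. Scaled to have coordinate sum one, the generators form a compact subset of the nonnegative orthant. So $\mathcal K$ is closed and pointed. It is full-dimensional by the Vandermonde determinant.

Identify linear functionals with polynomials in $t$ of degree at most $2m$. The polynomial $(t-t_0)^{2m}$ exposes the ray with parameter $t_0$. The polynomial $\prod_{l=1}^m(t-t_l)^2$ is nonnegative on $\mathcal K$, and among the generators it vanishes exactly at $t_1,\dots,t_m$. By Saunderson's theorem and Lemma 1, $\mathcal K$ is not derivable from cones in $\mathbb R^m$.

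By Theorem 2, after padding with zero coordinates, $\mathcal K$ is derivable from each cone in part 1. This proves part 1. For part 2, take $m=2^n-1$, so that $2m+1=2^{n+1}-1$, and apply Theorem 1 with $n+1$ in place of $n$. ∎

**Corollary 1.** Suppose the rate regions of all networks of size at most $N$ are derivable from those of networks of size at most $m$. Then $m\ge(N-c_1-1)/2$. In particular, no finite list of seeds generates all rate regions under the operations of Definition 1.

*Proof:* Otherwise $\mathsf A_{2m+1}$, which has size $2m+c_1+2$, has size at most $N$. This contradicts Theorem 3. ∎

One might hope to avoid this conclusion for networks that decompose along small interfaces, by storing extra information about each piece. This is not possible if the information is a cone of bounded dimension. Consider the graph on the sources, encoders and sinks of a network in which each node is joined to whatever it sees or demands.

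**Corollary 2.** The networks $\mathsf A_d$ have pathwidth at most $c_1+2$. Consequently, rate regions cannot in general be derived from cones whose dimension is bounded in terms of the pathwidth or treewidth of the network.

*Proof:* Each sink of $\mathsf A_d$ involves at most two of $V_1,\dots,V_{d+1}$, and these are consecutive. Use bags consisting of the other $c_1-1$ sources, the encoder, two consecutive $V_j$, and one sink, ordered along the chain. They form a path decomposition of width $c_1+2$. Now apply Theorem 3. ∎

There is a similar consequence for converse proofs. A *finite $n$-variable scheme* is an outer bound on an entropy region obtained as follows. Adjoin finitely many auxiliary variables. Impose finitely many homogeneous linear constraints, such as those of the copy lemma. Impose *all* valid $n$-variable information inequalities on all $n$-tuples of sets of variables. Finally, project to the original variables.

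**Corollary 3.** For every finite $n$-variable scheme on $n+c_0+1$ original variables, some valid linear information inequality in these variables does not follow from the scheme.

*Proof:* The closure of the outer bound is derivable from $\bar\Gamma^*_n$. By Theorem 3, it strictly contains $\bar\Gamma^*_{n+c_0+1}$. A separating hyperplane gives the inequality. ∎

### B. One Seed for Each Size

Although no finite list serves all sizes, one seed serves all networks up to a given size.

**Theorem 4.** Let $\mathsf A$ be any network of size at most $N$. Then $\mathcal R_c(\mathsf A)$ is derivable from the single cone $\mathcal R_c(\mathsf A_{N+1})$. It is also derivable from the single cone $\bar\Gamma^*_n$ with $n=\lceil\log_2(N+2)\rceil+c_0$.

Conversely, if $N>c_1+1$ and all rate regions of size at most $N$ are derivable from $\bar\Gamma_n^*$, then $n\ge\log_2(N-c_1-1)-1$.

*Proof:* Let $N'\le N$ be the size of $\mathsf A$. Define a cone in $\mathbb R^{N'+1}$ by
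$$\mathcal K=\{(\omega,R,\varepsilon):\ \exists h\in\mathcal H(\mathsf A),\ \omega_s=h(Y_s),\ R_e\ge h(U_e),\ \varepsilon\ge\delta(h)\}.$$
Every coordinate of such an $h$ is at most $\sum_s\omega_s$, so $\mathcal K$ is closed. By (1), $\mathcal R_c(\mathsf A)$ is its section at $\varepsilon=0$.

The cone $\mathcal K$ is the closed conic hull of two kinds of generators. The first are the unit vectors of the coordinates $R_e$ and $\varepsilon$. The second are the vectors $(h(Y_s),h(U_e),\delta(h))$ obtained from finite sources with rational probabilities and from arbitrary edge functions. These generators can be listed, and their coordinates can be computed to any precision. They span $\mathbb R^{N'+1}$, since we may make any one source nonconstant and all other variables constant.

Let $\mathcal D$ be the set of rational vectors that are strictly positive combinations of $N'+1$ linearly independent generators. Membership is witnessed by strict inequalities between computable numbers, so $\mathcal D$ is c.e. By Carathéodory's theorem, every conic combination of generators lies in the cone spanned by some basis of generators. Hence the closure of $\operatorname{con}(\mathcal D)$ is $\mathcal K$.

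Theorems 2 and 1 derive $\operatorname{con}(\mathcal D)$ from the two stated seeds. Taking the closure, and then the section at $\varepsilon=0$, gives $\mathcal R_c(\mathsf A)$.

For the converse, the network $\mathsf A_d$ with $d=N-c_1-1$ has size $N$. Theorem 3 forces $d\le2(2^n-1)$, which gives the bound. ∎

Theorem 4 is a statement about structure. It does not provide an algorithm for evaluating the seed region.

## VII. Conclusions and Future Work

This paper studied how far rate regions can be generated from seeds by products, linear maps, preimages and duals. No finite list of seeds is complete. The seeds needed for networks of size $N$ have size linear in $N$, even for index coding at bounded pathwidth, and one seed of size $N+O(1)$ is enough. Entropy regions become underivable from their predecessors after a constant number of additional variables. All of this follows from one fixed core, to which one source is added per output coordinate, or one random variable per doubling of the output dimension.

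The constants $c_0$ and $c_1$ include the cost of a universal Turing machine and are very large. Our results therefore say nothing about the small sizes enumerated in [1]. Problems for further study include: I) deciding whether $\bar\Gamma^*_{n+1}$ is underivable from $\bar\Gamma^*_n$ for every $n\ge3$; II) finding the proportion of $(K,L)$ networks derivable from a given list of seeds, since our lower bounds concern the worst case; III) determining how many operations are needed to approximate a rate region to a prescribed accuracy.
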